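# The Price of Convex Weights in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Hull, and Jaravel (2022) give two guarantees for shift-share instrumental variables. With constant effects and a strong first stage, the error is of order $h^{1/2}$, where $h$ is the Herfindahl index of shock exposure. With heterogeneous effects and a monotone first stage, the estimand is a convex average of effects. We ask how precise any method can be if it keeps the second guarantee, assuming independent bounded shocks and bounded sixth moments. For every share matrix with $N$ shocks, we construct an economy with only nonnegative effects whose data are asymptotically indistinguishable from constant-effects data. The apparent coefficient can have any order $o(N^{-1/4})$ and is negative half of the time. When $h=O(1/N)$ and the local concentration index $H$ is bounded below, the narrowest valid confidence sets have width of order $N^{-1/4}$, even if effects are in fact constant. In the same designs, no first-stage $F$ threshold of order $o(\sqrt N)$ ensures consistency. For general designs a width of order $h^{1/4}H^{-3/4}$ is attainable when this quantity is small, and both exponents are sharp. If responses are known to be linear, we find the best width, up to constants, for every share matrix.

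## 1 Introduction

Shift-share instruments turn shocks to industries, origin countries, or banks into variation across regions or firms. Borusyak, Hull, and Jaravel (2022; hereafter BHJ) show that shift-share instrumental variable (SSIV) regressions can be justified by the randomness of those shocks. When effects are constant, precision is governed by the Herfindahl index $h$ of average exposure, and BHJ recommend reporting $1/h$ as the effective sample size. When effects are heterogeneous, their Proposition A1 shows that SSIV estimates a convex average of them. That proposition lets each treatment be any smooth nondecreasing function of all the shocks, so it accommodates rich spillovers across industries. It takes a law of large numbers as given and provides no rate.

This paper asks whether the precision of the first result can be combined with the generality of the second. We make a weak demand of a confidence set: with the nominal probability, it must intersect the range of the true effects. Any valid confidence set for any convex average meets this demand. We then measure the width of the set only in economies with constant effects and a linear first stage.

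Our main result is a construction. For every share matrix with $N$ independent bounded shocks, monotone spillovers can counterfeit a constant effect of any order below $N^{-1/4}$. All true effects are nonnegative, while the counterfeit effect is negative half of the time. The approximation is in total variation for the full data, so no specification test can detect it.

We complement the construction with a one-sided inequality for the SSIV moment that holds for every share matrix. It involves $h$ and the second index in BHJ's analysis, the average concentration $H$ of each observation's own exposure. Call a sequence of designs *balanced* if $h=O(1/N)$ and $H$ is bounded away from zero. In balanced designs the two bounds match. SSIV is then rate-optimal, but its effective sample size is $\sqrt N$ rather than $N$.

When $H$ may shrink, the loss affects consistency. With linear responses, $h=o(H^2)$ is enough for valid confidence sets to shrink to a point. With monotone responses the condition is $h=o(H^3)$. Neither can be weakened in terms of these two indices. For linear responses we also determine the best width for each share matrix. It depends only on the largest exposure to each shock.

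These results bear on two tools that BHJ develop for constant effects. In balanced designs with nonnegative effects, the exposure-robust confidence interval can lie entirely below zero with probability approaching one half. The exposure-robust first-stage $F$-statistic can also exceed any threshold of order $o(\sqrt N)$ while the estimator is inconsistent. Neither finding contradicts BHJ's propositions. They show how far those propositions can be extended.

Our analysis relates most closely to Adão, Kolesár, and Morales (2019), whose standard errors remain valid under linear heterogeneous effects given a restriction on overlapping exposure. Gao and Xu (2026) improve on the Herfindahl rate under constant effects by spectral residualization. Our bounds limit any such improvement that retains a convex-average guarantee. Work on the signs of the weights, including Angrist, Graddy, and Imbens (2000), Borusyak and Hull (2024), and Hahn et al. (2024), concerns the estimand rather than what can be learned from one draw of shocks.

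We also draw on the study of interference. Sävje, Aronow, and Hudgens (2021) and Li and Wager (2022) show that spillovers can add variance that conventional formulas miss. Choi (2017) uses monotonicity to bound attributable effects, and Kandiros, Harshaw, and Sävje (2026) derive minimax bounds for experiments on a given network. Our lower bound applies to all procedures and holds at economies that have no spillovers.

Several ideas in the proofs are borrowed. The role of $\sqrt N$ reflects the classical bound on the total influence of monotone Boolean functions (O'Donnell 2014, Chapter 2). Our construction is a leave-one-out, many-output version of the random monotone formulas of Talagrand (1996). The inequality uses exchangeable pairs in the manner of Chatterjee (2007), and the passage from indistinguishable mixtures to wide confidence sets follows Low (1997).

Section 2 sets up the problem and solves the linear case. Section 3 gives the construction, the inequality, and the resulting rates. Section 4 considers controls and weaker assumptions on the shocks. Section 5 turns to standard errors and first-stage tests, and Section 6 concludes. Longer proofs are in the appendix.

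## 2 Setting and Motivation

### 2.1 Shift-Share IV with Monotone Responses

A *design* consists of nonrandom weights $e_\ell>0$ with $\sum_{\ell=1}^L e_\ell=1$, nonrandom shares $s_{\ell n}\ge0$ with $\sum_{n=1}^N s_{\ell n}=1$, and a distribution for the shocks $g=(g_1,\dots,g_N)$. The instrument is $z_\ell=\sum_n s_{\ell n}g_n$. Average exposure is $s_n=\sum_\ell e_\ell s_{\ell n}$, which we take to be positive. For any variable $f_\ell$, let $\bar f_n=\sum_\ell e_\ell s_{\ell n}f_\ell/s_n$ and

$$T[f]=\sum_\ell e_\ell z_\ell f_\ell=\sum_n s_ng_n\bar f_n. \tag{1}$$

The second equality is BHJ's shock-level equivalence. With treatment $x_\ell$ and outcome $y_\ell$, the SSIV estimator is $\hat\beta=T[y]/T[x]$. Like BHJ in their treatment of heterogeneous effects, we begin with centered shocks and no controls.

Let $m_n=\max_\ell s_{\ell n}$, attained by observation $\ell(n)$. We use four summaries of the design:

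$$h=\sum_n s_n^2,\qquad H=\sum_\ell e_\ell\sum_n s_{\ell n}^2,\qquad M_1=\sum_n m_n,\qquad M_2=\sum_n m_n^2 .$$

Jensen's inequality gives $h\le H\le 1$, and $M_1\ge1$ because shares sum to one. Since $H\le\sum_n s_nm_n$, the Cauchy–Schwarz inequality gives the first of the bounds

$$H^2/h\le M_2\le M_1\le\min\{N,L\}. \tag{2}$$

An *economy* is a joint distribution of response functions $x_\ell(\cdot),y_\ell(\cdot)$ on $[-1,1]^N$. The researcher observes $g$, $x_\ell=x_\ell(g)$, and $y_\ell=y_\ell(g)$. The response functions may be related to the shares and to each other in any way, so exposure may be endogenous. We write $\|\cdot\|_p$ for the $L^p$ norm over all sources of randomness.

**Assumption 1** *(Independent bounded shocks)*: The $g_n$ are mutually independent and independent of the response functions, with $|g_n|\le1$, mean zero, and variance $\sigma_n^2\ge\sigma^2>0$.

**Assumption 2** *(Monotone first stage)*: Each $x_\ell(\cdot)$ is nondecreasing in every shock.

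**Assumption 3** *(Bounded moments)*: $\|x_\ell\|_6\le B$ and $\|y_\ell\|_6\le B$ for all $\ell$.

Let $\mathcal M$ be the class of economies satisfying these assumptions, and let $\mathcal L\subset\mathcal M$ contain those with affine response functions. A *benchmark* economy is a member of $\mathcal L$ of the form

$$x_\ell=\pi z_\ell+\eta_\ell,\qquad y_\ell=\beta x_\ell+\varepsilon_\ell,$$

with constants $\pi\in[1/2,1]$ and $|\beta|\le1$, and with residuals independent of $g$.

### 2.2 Convex Validity

We say that the effects in an economy *lie in* $[\underline\beta,\bar\beta]$ if $y_\ell(\cdot)-\underline\beta x_\ell(\cdot)$ and $\bar\beta x_\ell(\cdot)-y_\ell(\cdot)$ are nondecreasing for all $\ell$. In the model of BHJ's Proposition A1, the chain rule shows that this holds whenever all of their rescaled marginal effects lie in the interval.

Fix $\alpha\in(0,0.1]$. A confidence set $CS$ is *convex-valid* over a class $\mathcal P$ if

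$$\Pr\big(CS\cap[\underline\beta,\bar\beta]\ne\emptyset\big)\ge1-\alpha$$

for every economy in $\mathcal P$ and every finite interval in which its effects lie. The set may use all of the data, the design, the value of $B$, and external randomization.

Let $\mathcal W(\mathcal P)$ be the infimum of the numbers $w$ for which some convex-valid set has diameter at most $w$, with probability at least one half, in every benchmark economy. We cap $\mathcal W$ at one. This is the best width that can be guaranteed under constant effects by a procedure that must remain valid over $\mathcal P$.

Throughout, $B$ exceeds an absolute constant large enough for our examples to satisfy Assumption 3. Unless stated otherwise, positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(\alpha,\sigma,B)$.

### 2.3 The Linear Case

**Proposition 1** For every design satisfying Assumption 1, $\mathcal W(\mathcal L)\asymp\min\{1,M_2^{-1/2}\}$.

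*Proof.* Appendix A.2 obtains the upper bound from the moment

$$T^*[f]=\sum_n m_ng_nf_{\ell(n)}. \tag{3}$$

For the lower bound, let $\delta=\min\{1/2,M_2^{-1/2}/50\}$, let $a$ be uniform on $[0,1]$ and independent of $g$, and set

$$y_\ell(g)=a+\delta\sum_n(m_n-s_{\ell n})g_n,\qquad x_\ell(g)=z_\ell+y_\ell(g).$$

The sixth moments are bounded by Hoeffding's inequality. This economy is therefore in $\mathcal L$, and its effects lie in $[0,1]$.

Given $g$, the common term $a+\delta\sum_n m_ng_n$ is a shifted uniform variable. Replacing it with $a$ changes the law of the data by at most $\delta\,\mathbb E|\sum_n m_ng_n|\le0.02$ in total variation. The replacement gives a benchmark economy with $\pi=1-\delta$ and $\beta=-\delta/(1-\delta)$. In that economy, a convex-valid set contains $\beta$ and meets $[0,1]$ with probability at least $1-2\alpha-0.02>1/2$. Its diameter is then at least $\delta$. ∎

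The lower bound is a form of the missing-intercept problem (e.g., Wolf 2023): an aggregate response cannot be separated from a common residual. The moment in (3) is itself of shift-share form, with each shock matched to its most exposed observation. Thus no procedure improves on the best shift-share moment by more than a constant factor. In balanced designs, (2) gives $M_2\asymp1/h$, and BHJ's effective sample size has the right order.

## 3 The Price of Nonlinear Responses

We now drop linearity. We first show what monotone spillovers can imitate, then bound how far they can move the SSIV moment, and finally combine the two results.

### 3.1 Counterfeit Effects

Let $a$, $Z$, $u_1,\dots,u_N$, and $g$ be independent. Here $\log a$ is uniform on $[0,\log2]$, $Z$ is standard normal, and the $u_n$ are standard logistic. For $v>0$, define

$$r_\ell^*=bz_\ell+\xi_\ell,\qquad b=\sqrt{va}\,Z,\qquad \xi_\ell=a+b+\sum_n s_{\ell n}\frac{u_n}{\sqrt{m_n}}. \tag{4}$$

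Given $(a,Z)$, this is a linear shift-share model with a constant slope. Its residual consists of an intercept and unobserved industry shocks. The latter contribute bounded variance and sixth moment, since $\sum_n s_{\ell n}^2/m_n\le1$.

**Proposition 2** Take any share matrix and any independent shocks with values in $[-1,1]$, centered or not. For every $v>0$ with $v\sqrt{M_1}\le1/2048$, there are random nondecreasing functions $r_1(\cdot),\dots,r_L(\cdot)$, independent of $g$, such that $\|r_\ell(g)\|_6\le C$ and

$$d_{TV}\big((g,r(g)),\,(g,r^*)\big)\le Cv\sqrt{M_1}.$$

Here $d_{TV}$ is the total variation distance between the two laws, and $C$ is an absolute constant.

*Proof.* See Appendix A.1. ∎

To apply the result, set

$$x_\ell(g)=z_\ell+r_\ell(g),\qquad y_\ell(g)=r_\ell(g). \tag{5}$$

This is BHJ's heterogeneous-effects model with two treatment channels, whose effects are zero and one. If $v\sqrt{M_1}\to0$, its data cannot be told apart from those of a constant-effects model with first stage $1+b$ and coefficient $b/(1+b)$. That coefficient has order $\sqrt v$ and is negative with probability approaching one half. Since $M_1\le N$, any order $o(N^{-1/4})$ is possible.

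For intuition, suppose that each region hosts one industry and that shocks are high or low with equal probability. There is a random list of products, each requiring about $k$ industries as inputs, with the strong complementarity of Kremer (1993). An industry is *in demand* if it is an input to some product whose other inputs all have high shocks. This status is nondecreasing in the shocks to other industries and does not depend on the industry's own shock.

Choose the length of the list so that the number $K$ of products with all inputs high has conditional mean $\lambda\approx N/k$. A high-shock industry can be in demand only through those $K$ products. All high-shock industries therefore share the fluctuation in $K$, whose relative size is $\sqrt{k/N}$. A low-shock industry can be in demand only through products that lack that industry alone. These sets of products are disjoint across industries, so their fluctuations average out.

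The two groups thus differ by a common amount of order $\sqrt{k/N}$, of either sign, which looks like an effect of the own shock. The disguise has a limit, because $\log\lambda$ moves with the aggregate shock by about $k/\sqrt N$. An unknown intercept can hide this movement while $k\ll\sqrt N$, which yields the fourth root. The proof extends this argument to general shocks and shares, and converts the difference between groups into a location shift.

### 3.2 A One-Sided Inequality

Convex weights imply that $T[f]$ has a nonnegative mean when the $f_\ell$ are nondecreasing. The next result controls its negative part, $T[f]_-=\max\{-T[f],0\}$.

**Proposition 3** Suppose Assumption 1 holds, and let the $f_\ell(\cdot)$ be nondecreasing random functions independent of $g$.

(a) If $|f_\ell|\le1$ for all $\ell$, then $\mathbb E\big[T[f]_-^2\big]\le2h+\sqrt{Hh}$.

(b) In general, $\|T[f]_-\|_2\le7(Hh)^{1/4}\max_\ell\|f_\ell\|_6$.

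(c) In any economy in $\mathcal M$ with effects in $[\underline\beta,\bar\beta]$,

$$\Big\|\,|T[x]|\cdot\operatorname{dist}\big(\hat\beta,[\underline\beta,\bar\beta]\big)\Big\|_2\le7B\big(2+|\underline\beta|+|\bar\beta|\big)(Hh)^{1/4},$$

where the product is read as zero if $T[x]=0$.

*Proof.* Let $g^{(n)}$ be $g$ with its $n$th coordinate redrawn independently. For a function $\varphi$ of the shocks, write $\Delta_n\varphi=\varphi(g)-\varphi(g^{(n)})$ and $A_n\varphi=\frac12(\varphi(g)+\varphi(g^{(n)}))$, and let $\delta_n=\Delta_ng_n$. Then

$$\mathbb E[g_n\varphi]=\tfrac12\mathbb E[\delta_n\Delta_n\varphi],\qquad \Delta_n(\varphi\tilde\varphi)=\Delta_n\varphi\,A_n\tilde\varphi+A_n\varphi\,\Delta_n\tilde\varphi. \tag{6}$$

Monotonicity says that $\delta_n\Delta_nf_\ell\ge0$.

Suppose $|f_\ell|\le1$ and write $T=T[f]$. By (1) and (6),

$$
\begin{aligned}
\mathbb E[T_-^2]=-\sum_ns_n\mathbb E[g_n\bar f_nT_-]
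&=-\tfrac12\sum_ns_n\mathbb E\big[\delta_n\Delta_n\bar f_n\,A_nT_-+\delta_nA_n\bar f_n\,\Delta_nT_-\big]\\
&\le\tfrac12\sum_ns_n\mathbb E|\delta_n\Delta_nT|.
\end{aligned}
$$

The inequality drops the first term in brackets, which is nonnegative, and uses $|\Delta_nT_-|\le|\Delta_nT|$. Applying the product rule first to $z_\ell f_\ell$ and then to $|z_\ell|f_\ell$ gives

$$
\begin{aligned}
|\delta_n\Delta_nT|&\le\sum_\ell e_\ell\big(s_{\ell n}\delta_n^2A_n|f_\ell|+A_n|z_\ell|\,\delta_n\Delta_nf_\ell\big)\\
&\le\sum_\ell e_\ell\big(2s_{\ell n}\delta_n^2A_n|f_\ell|+\delta_n\Delta_n(|z_\ell|f_\ell)\big).
\end{aligned}
$$

Let $\bar g=\sum_ns_ng_n$. Exchangeability of $(g,g^{(n)})$ and (6) now yield

$$\mathbb E[T_-^2]\le\sum_{n,\ell}s_ne_\ell s_{\ell n}\mathbb E\big[\delta_n^2|f_\ell|\big]+\sum_\ell e_\ell\mathbb E\big[\bar g\,|z_\ell|f_\ell\big]. \tag{7}$$

Part (a) follows from $\mathbb E\delta_n^2\le2$, $\|\bar g\|_2\le\sqrt h$, and $\sum_\ell e_\ell\|z_\ell\|_2\le\sqrt H$.

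For (b), normalize $\max_\ell\|f_\ell\|_6=1$ and write $f_\ell=\int_0^\infty f_\ell^t\,dt$, where $f^t_\ell=\operatorname{sgn}(f_\ell)\mathbf 1[|f_\ell|>t]$. Each $f_\ell^t$ is nondecreasing, and $\|f_\ell^t\|_2\le\min\{1,t^{-3}\}$. Independence gives $\mathbb E\delta_n^4\le8$, $\mathbb E\bar g^4\le3h^2$, and $\mathbb Ez_\ell^4\le3(\sum_ns_{\ell n}^2)^2$. Hölder's inequality in (7) therefore implies

$$\mathbb E\big[T[f^t]_-^2\big]\le(\sqrt8+\sqrt3)\sqrt{Hh}\,\min\{1,t^{-3}\}.$$

We have $T[f]_-\le\int_0^\infty T[f^t]_-\,dt$ and $\int_0^\infty\min\{1,t^{-3/2}\}\,dt=3$. Minkowski's inequality proves (b).

For (c), the affine function $\beta_0\mapsto T[y]-\beta_0T[x]$ is at least $-T[y-\underline\beta x]_-$ at $\underline\beta$ and at most $T[\bar\beta x-y]_-$ at $\bar\beta$. Its smallest absolute value on the interval is thus at most the sum of these two negative parts. When $T[x]\neq0$, that smallest value is the product in (c). Apply (b) to each negative part. ∎

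Tightness of a second-moment bound would not by itself limit confidence sets. For example, take identity shares, equal weights, fair $\pm1$ shocks, even $N$, and $f_\ell=\operatorname{sgn}(\sum_{n\ne\ell}g_n)$. Then $T[f]=-1$ when the shocks sum to zero, and $T[f]>0$ otherwise. Part (a) is attained up to a constant, but only through an event of vanishing probability. Proposition 2 shows that errors of the same root-mean-square order can be typical and undetectable.

### 3.3 Sharp Rates

**Proposition 4** Suppose Assumption 1 holds.

(a) For every design,

$$c\,M_1^{-1/4}\le\mathcal W(\mathcal M)\le C\min\big\{h^{1/4}H^{-3/4},\;M_1^{1/2}M_2^{-3/4}\big\}.$$

(b) If $M_2\ge\gamma M_1$ for some $\gamma>0$, then $\mathcal W(\mathcal M)\asymp\mathcal W(\mathcal L)^{1/2}\asymp M_1^{-1/4}$, with constants that also depend on $\gamma$.

(c) For every $L\ge1$ and $\kappa\in(0,1]$, there are shares and weights with $\kappa^2\le H\le2\kappa^2$ and $h=H/L$ for which

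$$\mathcal W(\mathcal L)\asymp\min\{1,h^{1/2}H^{-1}\},\qquad \mathcal W(\mathcal M)\asymp\min\{1,h^{1/4}H^{-3/4}\}.$$

*Proof.* See Appendices A.2 and A.3. ∎

The first upper bound in (a) is attained by inverting the ordinary SSIV moment:

$$CS=\Big\{\beta_0:\ \big|T[y]-\beta_0T[x]\big|\le7B(1+|\beta_0|)(Hh)^{1/4}\sqrt{2/\alpha}\Big\}. \tag{8}$$

By (2), part (b) covers all balanced designs. In those designs (8) has the best possible order of width, $N^{-1/4}$. No reweighting, residualization, or pretest for spillovers improves that order while remaining convex-valid over $\mathcal M$.

Part (c) shows that the cost can be a loss of consistency. With $\kappa=L^{-1/3}$, the best width under linear responses has order $L^{-1/6}$. Under monotone responses it stays bounded away from zero.

## 4 Extensions

### 4.1 Controls and Unknown Shock Means

Suppose the observed shocks are $g_n+q_n'\mu$, where $q_n$ is known, $\mu$ is unknown, and $g$ satisfies Assumption 1. Let the regression include nonrandom controls $w_\ell$ that contain $\sum_ns_{\ell n}q_n$, as BHJ prescribe. Assume that $w_\ell'(\sum_je_jw_jw_j')^{-1}w_\ell\le\bar k$ for all $\ell$.

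The SSIV moment for a variable $f$ becomes $T[f]-\sum_\ell e_\ell\hat z_\ell f_\ell$, where $\hat z$ is the weighted projection of the centered instrument on the controls. Take an $e$-orthonormal basis $\phi_j$ of the controls, so that $\sum_j\phi_{j\ell}^2\le\bar k$. By Jensen's inequality,

$$\mathbb E\sum_\ell e_\ell\hat z_\ell^2=\sum_j\mathbb E\,T[\phi_j]^2\le\sum_ns_n^2\sum_j\bar\phi_{jn}^2\le\bar kh.$$

The correction thus has mean absolute value at most $\sqrt{\bar kh}\max_\ell\|f_\ell\|_2$. When $\bar k$ is bounded, the order in Proposition 3(c) continues to hold in probability. The lower bounds already cover procedures that use such controls.

### 4.2 Uncorrelated Shocks

BHJ's consistency result for constant effects needs only uncorrelated shocks. Proposition 3 does not extend that far.

Take identity shares, equal weights, and even $N$. With probability $1-1/N$, draw $g$ uniformly from the $\pm1$ vectors that sum to zero. Otherwise set all shocks equal to one fair sign. The shocks are centered and uncorrelated, and hence pairwise independent.

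Use (5) with $r_\ell=\frac12\operatorname{sgn}(\sum_{n\ne\ell}g_n)$, so that effects lie in $[0,1]$. Whenever the shocks sum to zero, $x_\ell=g_\ell/2$ and $y_\ell=-g_\ell/2$. Hence $\hat\beta=-1$ with probability $1-1/N$.

## 5 Exposure-Robust Inference and Testing

Without controls, the exposure-robust standard error and first-stage statistic are

$$\widehat{se}=\frac{\big(\sum_ns_n^2g_n^2(\bar y_n-\hat\beta\bar x_n)^2\big)^{1/2}}{|T[x]|},\qquad F=\frac{T[x]^2}{\hat V},$$

where $\hat V=\sum_ns_n^2g_n^2(\bar x_n-\hat\pi\bar z_n)^2$ and $\hat\pi=T[x]/T[z]$. Let $I=[\hat\beta\pm t\,\widehat{se}]$ for any fixed critical value $t$.

**Proposition 5** Consider any balanced sequence of designs satisfying Assumption 1, with $N\to\infty$.

(a) There are economies in $\mathcal M$ with effects in $[0,1]$ and $\mathbb E\,T[x]\ge\sigma^2H$ such that $\Pr(I\subset(-\infty,0))\to1/2$.

(b) For any thresholds $F_N=o(\sqrt N)$, there are economies in $\mathcal M$ with effects in $[0,1]$ such that $\Pr(F>F_N)\to1$ and $\widehat{se}\xrightarrow{p}0$. Yet $\hat\beta$ converges in distribution to a continuous law with full support, and $\Pr(I\cap[0,1]=\emptyset)\to1/2$.

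*Proof.* See Appendix A.4. ∎

In part (b) the apparent first stage is itself counterfeit. The order $\sqrt N$ is sharp in the following sense. Suppose that effects lie in a fixed interval and that the first-stage residuals are nondegenerate, with $h/\hat V=O_p(1)$. Proposition 3(c) then gives

$$\operatorname{dist}\big(\hat\beta,[\underline\beta,\bar\beta]\big)=O_p(1)\cdot\Big(\frac{\sqrt{H/h}}{F}\Big)^{1/2}.$$

In balanced designs this vanishes when $F/\sqrt N\xrightarrow{p}\infty$. The requirement resembles the one that Mikusheva and Sun (2022) find for many weak instruments. Here there is a single instrument, and the difficulty comes from spillovers.

## 6 Conclusion

The convex-average interpretation of SSIV survives arbitrary monotone spillovers when shocks are independent, but the usual precision does not. In balanced designs, allowing for those spillovers replaces the effective sample size with its square root. Every convex-valid procedure bears this cost, including in economies with constant effects. A researcher who reports narrower intervals is relying on a restriction beyond monotonicity, such as linearity.

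Three limitations remain. The bounds in Proposition 4(a) need not match for a particular share matrix with $M_2\ll M_1$. The constants are not optimized, and (8) requires a known moment bound, so our results give orders of magnitude rather than practical critical values. Finally, counterfeits of order $N^{-1/4}$ use interactions among roughly $\sqrt N$ shocks, although interactions of any slowly growing order suffice for Proposition 5(a).

## A Appendix Proofs

### A.1 Proposition 2

All constants in this subsection are absolute. Set $\rho=1024v$, so that $\rho\le\rho\sqrt{M_1}\le1/2$. Let

$$c_n=\sqrt{m_n},\qquad p_n=\frac{1+g_n}2,\qquad \omega_n=1-\rho c_n(1-p_n)\in[1/2,1].$$

**Step 1: Products.** A product includes each $n$ as an input independently with probability $\rho c_n$. Each input receives an independent threshold that is uniform on $[0,1]$. Input $n$ is *short* if its threshold exceeds $p_n$. Thus $\omega_n$ is the probability that $n$ is not a short input.

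Draw $a$ as in (4). Then draw a Poisson number of independent products, with mean

$$\Lambda=\frac a\rho\exp\Big(-\sum_n\mathbb E\log\omega_n\Big).$$

These draws are independent of $g$. Let $D_n(g)=1$ if some product has $n$ as an input and has no short input other than possibly $n$. Let $D_n(g)=0$ otherwise. Define

$$\lambda=\Lambda\prod_n\omega_n,\qquad \mu=\rho\lambda=ae^{\Xi},\qquad \Xi=\sum_n(\log\omega_n-\mathbb E\log\omega_n).$$

Both $D_n$ and $\mu$ are nondecreasing in $g$. Since $\log\omega_n\in[-2\rho c_n,0]$, independence and Hoeffding's lemma give

$$\mathbb E|\Xi|\le\rho\sqrt{M_1},\qquad \mathbb E\mu^6\le C. \tag{A1}$$

Condition on $(g,a)$. Consider the products with no short input and, for each $n$, the products whose only short input is $n$. These $N+1$ classes are disjoint, so they form independent Poisson processes.

The first class has $K\sim\text{Poisson}(\lambda)$ members. Each member includes the different $n$ independently, with probabilities $\chi_n=\rho c_np_n/\omega_n$. The class for $n$ has mean size $c_n\mu(1-p_n)/\omega_n$. Given $(g,a,K)$, the $D_n$ are therefore independent, with

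$$\Pr(D_n=0\mid g,a,K)=(1-\chi_n)^Ke^{-c_n\mu(1-p_n)/\omega_n}=e^{-c_n\mu/\omega_n}V_n, \tag{A2}$$

where $V_n=(1-\chi_n)^Ke^{\lambda\chi_n}$.

**Step 2: Responses.** Let $\Psi$ be the logistic distribution function and $\psi=\Psi(1-\Psi)$ its density. Direct differentiation gives $|\psi'|\le\psi$ and $|\psi''|\le\psi$. For $|t|\le1/2$, the function $\Psi_t=\Psi-t\psi$ is a distribution function with density $\psi_t=\psi-t\psi'\in[\psi/2,3\psi/2]$.

Put $G(t,u)=\Psi_t^{-1}(\Psi(u))$. Then $G(0,u)=u$, and implicit differentiation gives $\partial_tG=(\psi/\psi_t)(G)\in[2/3,2]$. If $u$ is logistic, then $G(t,u)$ has density $\psi_t$.

With independent logistic $u_n$ and $\bar\mu=\min\{\mu,2\}$, define

$$t_n=\frac{1-(1-D_n)e^{c_n\bar\mu}}{16},\qquad \nu_n=G(t_n,u_n)+c_n\bar\mu,\qquad r_\ell=\sum_n\frac{s_{\ell n}}{c_n}\nu_n.$$

We have $|t_n|\le(e^2-1)/16<1/2$. Moreover, $t_n$ increases with $D_n$, and $\partial t_n/\partial\bar\mu\ge-c_ne^2/16>-c_n/2$. Hence $\nu_n$ is nondecreasing in both $D_n$ and $\bar\mu$, and $r_\ell$ is nondecreasing in $g$.

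**Step 3: Moments.** The bound on $\partial_tG$ gives $|\nu_n-u_n|\le2|t_n|+2c_n\le D_n+3c_n$. Fix $\ell$ and put $w_n=s_{\ell n}/c_n\in[0,1]$. Then $\sum_nw_n^2\le1$ and $\sum_nw_nc_n=1$, so

$$|r_\ell|\le\Big|\sum_nw_nu_n\Big|+\sum_nw_nD_n+3.$$

The first term has a bounded sixth moment, by expanding the power. By (A2), $\mathbb E[D_n\mid g,a,K]\le2c_n(\rho K+\mu)$.

A sum of independent $[0,1]$-valued variables, or a Poisson variable, with mean $\theta$ has sixth moment at most $C(1+\theta)^6$. Apply this first to $\sum_n w_nD_n$ given $(g,a,K)$ and then to $K$ given $(g,a)$. With (A1),

$$\mathbb E\Big(\sum_nw_nD_n\Big)^6\le C\,\mathbb E(1+\rho K+\mu)^6\le C'\,\mathbb E(1+\mu)^6\le C''.$$

**Step 4: The intercept.** The conditional law of $\nu$ given $(g,\mu)$ is the kernel described by Steps 1 and 2, which is defined for every $\mu>0$. Given $g$, the variable $\log\mu$ is uniform on $[\Xi,\Xi+\log2]$. Replace its law with the uniform law on $[0,\log2]$, keeping the kernel fixed. By (A1), this changes the law of $(g,\nu)$ by at most $\rho\sqrt{M_1}/\log2$ in total variation.

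From here on, $\mu$ is independent of $g$ and distributed as $a$. We condition on $(g,\mu)$, with $\mu\in[1,2]$.

**Step 5: The slope.** The density $\psi_t$ is affine in $t$. Given $K$, the $\nu_n$ are thus independent with densities $\psi_{\tau_n}(\cdot-c_n\mu)$, where

$$\tau_n=\mathbb E[t_n\mid K]=\frac{1-e^{-c_n\mu(1/\omega_n-1)}V_n}{16}\in[-1/2,1/2].$$

The Poisson generating function gives $\mathbb EV_n=1$, $\mathbb EV_n^2=e^{\lambda\chi_n^2}$, and $\mathbb E[V_n(K-\lambda)]=-\lambda\chi_n$. Since $\lambda\chi_n^2\le8\rho m_n\le4$,

$$\mathbb E\big(V_n-1+\chi_n(K-\lambda)\big)^2=e^{\lambda\chi_n^2}-1-\lambda\chi_n^2\le C\rho^2m_n^2.$$

Let $\zeta=(K-\lambda)/\sqrt\lambda$ and $\tau_n^0=c_np_n\sqrt{\rho\mu}\,\zeta/16$. Then $\chi_n(K-\lambda)=16\tau_n^0/\omega_n$. Because $0\le1/\omega_n-1\le2\rho c_n$, the last two displays give

$$\|\tau_n-\tau_n^0\|_2\le C\rho m_n. \tag{A3}$$

We also have $\tau_n^2\le4(\tau_n^0)^2+|\tau_n-\tau_n^0|$. This is immediate if $|\tau_n|\le2|\tau_n^0|$, and otherwise $\tau_n^2\le|\tau_n|/2\le|\tau_n-\tau_n^0|$. Since $\mathbb E\zeta^4=3+1/\lambda\le4$, it follows that

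$$\|\tau_n^2\|_2\le C\rho m_n. \tag{A4}$$

**Step 6: Total variation.** For densities $p$ and $q$, let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $d_{TV}\le d_H$, that $d_H^2$ is subadditive over products, and that $d_H^2(p,q)\le\int(p-q)^2/q$.

For $|t|\le1/2$, Taylor's theorem gives $|\psi(\cdot-t)-\psi_t|\le\frac12e^{1/2}t^2\psi$. Hence $d_H(\psi(\cdot-t),\psi_t)\le2t^2$. Also $|(\sqrt\psi)'|\le\sqrt\psi/2$, so $d_H(\psi(\cdot-t),\psi(\cdot-t'))\le|t-t'|/2$ for all $t,t'$.

Apply these bounds given $K$, and then average over $K$. By (A3) and (A4), the distance between the laws of $\nu$ and $(c_n\mu+\tau_n^0+u_n)_n$ is at most

$$\mathbb E\Big(\sum_n\big(2\tau_n^2+|\tau_n-\tau_n^0|\big)^2\Big)^{1/2}\le C\rho\sqrt{M_2}\le C\rho\sqrt{M_1}.$$

It remains to replace $\zeta$ with a normal variable. The mean central limit theorem (Goldstein 2010) states that a standardized sum of $j$ i.i.d. copies of a centered variable $X$ is within Wasserstein-1 distance $\mathbb E|X|^3/(\operatorname{Var}(X)^{3/2}\sqrt j)$ of the standard normal law. Write $K$ as a sum of $\lceil\lambda\rceil$ i.i.d. Poisson variables, whose common mean lies in $[1/2,1]$. We obtain a coupling with $\mathbb E|\zeta-Z|\le C\sqrt\rho$.

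By the bound for location shifts, replacing $\zeta$ with $Z$ costs at most $C\sqrt{\rho M_1}\,\mathbb E|\zeta-Z|\le C'\rho\sqrt{M_1}$. After this replacement, the $n$th coordinate is

$$c_n\big(\mu+b(1+g_n)\big)+u_n,\qquad b=\sqrt{\rho\mu}\,Z/32=\sqrt{v\mu}\,Z.$$

Multiplying by $s_{\ell n}/c_n$ and summing over $n$ gives (4), with $\mu$ in the role of $a$. Applying this map cannot increase total variation. Adding the errors from Steps 4 and 6 completes the proof. ∎

BHJ take responses to be continuously differentiable, and this can be arranged. Write $D_n$ as one minus a product, over products containing $n$, of one minus a product of threshold indicators. Replace each indicator with a smooth nondecreasing ramp. As the ramps narrow, the probability that any observed value changes tends to zero. Also replace $\bar\mu$ with a smooth nondecreasing function of $\mu$ that equals $\mu$ on $[0,2]$ and never exceeds $2.05$. The inequalities in Steps 2 and 3 continue to hold.

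### A.2 Upper Bounds in Propositions 1 and 4

**Lemma A1** Under Assumption 1, let $f_n=\xi_n+\sum_kc_{nk}g_k$, where the coefficients are independent of $g$ and $\|f_n\|_2\le A$. For any constants $d_n$,

$$\Big\|\sum_nd_ng_nf_n-\sum_nd_nc_{nn}\sigma_n^2\Big\|_2\le4A\Big(\sum_nd_n^2\Big)^{1/2}.$$

*Proof.* The difference equals

$$\sum_nd_n\xi_ng_n+\sum_nd_nc_{nn}(g_n^2-\sigma_n^2)+\sum_{n\ne k}d_nc_{nk}g_ng_k.$$

We have $\mathbb E\xi_n^2+\sum_k\sigma_k^2\mathbb Ec_{nk}^2\le A^2$ and $\operatorname{Var}(g_n^2)\le\sigma_n^2\le1$. By orthogonality within each sum, the three second moments are at most $1$, $1$, and $2$ times $A^2\sum_nd_n^2$. The triangle inequality gives the result. ∎

**Lemma A2** Let $U$ be $T$ or $T^*$, and let $\mathcal P$ be $\mathcal L$ or $\mathcal M$. Suppose that $\theta,\Pi>0$ satisfy:

1. $\|U[f]_-\|_2\le7\theta\max_\ell\|f_\ell\|_6$ for all nondecreasing $f$ (only affine $f$ if $\mathcal P=\mathcal L$).
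2. In every benchmark economy, $U[x]$ has mean at least $\sigma^2\Pi/2$ and standard deviation at most $4B\theta$.

Then $\mathcal W(\mathcal P)\le C\theta/\Pi$.

*Proof.* Let $\tau=7B\theta\sqrt{2/\alpha}$ and $Q(\beta_0)=U[y-\beta_0x]/(1+|\beta_0|)$. Set $CS=\{\beta_0:|Q(\beta_0)|\le\tau\}$.

Suppose that effects lie in $[\underline\beta,\bar\beta]$. By condition 1 and Markov's inequality, both $Q(\underline\beta)\ge-\tau$ and $Q(\bar\beta)\le\tau$ hold with probability at least $1-\alpha$. By continuity, $CS$ then meets the interval. So $CS$ is convex-valid.

Because $\mathcal W\le1$, we may assume that $\theta/\Pi$ is below a small constant. In a benchmark economy, condition 2 and Chebyshev's inequality then give $U[x]\ge\sigma^2\Pi/4\ge2\tau$ with probability at least $0.9$. Also $\beta\in CS$ with probability at least $0.9$. On both events, every $\beta_0\in CS$ satisfies

$$|\beta_0-\beta|\,U[x]\le(2+|\beta_0|+|\beta|)\tau\le(4+|\beta_0-\beta|)\tau.$$

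Hence $|\beta_0-\beta|\le8\tau/U[x]\le C\theta/\Pi$. ∎

We apply Lemma A2 three times:

| $U$ | $\mathcal P$ | $\theta$ | $\Pi$ |
|---|---|---|---|
| $T^*$ | $\mathcal L$ | $M_2^{1/2}$ | $M_2$ |
| $T$ | $\mathcal M$ | $(Hh)^{1/4}$ | $H$ |
| $T^*$ | $\mathcal M$ | $M_1^{1/2}M_2^{1/4}$ | $M_2$ |

Condition 2 follows in each row from Lemma A1, with $d_n=m_n$ or $d_n=s_n$, using $h\le H$ and $M_2^{1/2}\le M_1$.

Condition 1 in the first row follows from Lemma A1, since $c_{nn}\ge0$ for nondecreasing responses. In the second row it is Proposition 3(b). For the third, apply Proposition 3(b) to an auxiliary design with $N$ observations, identity shares, weights $m_n/M_1$, and responses $f_{\ell(n)}$. Its moment is $T^*[f]/M_1$, and its indices are $H=1$ and $h=M_2/M_1^2$.

### A.3 Lower Bounds in Proposition 4

**Part (a).** Take $v=c/\sqrt{M_1}$, with $c$ small enough that Proposition 2 applies and gives a distance of at most $0.02$. Let $CS$ be convex-valid over $\mathcal M$. In economy (5), it misses $[0,1]$ with probability at most $0.1$. When $r^*$ replaces $r$, this probability is at most $0.12$.

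The event $\mathcal E=\{-3\le Z\le-0.1\}$ has probability above $0.45$. There is thus a value of $(a,Z)$ in $\mathcal E$ at which the conditional probability of missing $[0,1]$ is at most $0.12/0.45<0.27$. Since $v\le1/72$, we have $-1/2\le b\le-\sqrt v/10$ at this value.

Conditional on this value, the economy is a benchmark with $\pi=1+b$ and $\beta=b/(1+b)\in[-1,-\sqrt v/10]$. Convex validity implies that $CS$ contains $\beta$ there with probability at least $0.9$. Its diameter is therefore at least $\sqrt v/10$ with probability at least $0.63$. This proves the lower bound.

**Part (b).** Combine part (a) and Proposition 1 with $\gamma M_1\le M_2\le M_1$ and $M_1\ge1$.

**Part (c).** Set $e_\ell=1/L$ and fix an integer $J\ge100L/\kappa^2$. Give each observation its own $J+1$ shocks, one with share $\kappa$ and the rest with share $(1-\kappa)/J$ each. If $\kappa=1$, omit the latter. Then $\kappa^2\le H\le2\kappa^2$, $h=H/L$, and $M_2=LH=H^2/h$. Proposition 1 gives the claim for $\mathcal L$, and part (a) gives the upper bound for $\mathcal M$.

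Let $\tilde g_\ell$ be $z_\ell/(2\kappa)$ clipped to $[-1,1]$. These variables are independent, and each is nondecreasing in $g$. By Chebyshev's inequality, some clipping occurs with probability at most $L/(J\kappa^2)\le0.01$.

Put $v=c\min\{1,\kappa^{-2}L^{-1/2}\}$. Apply Proposition 2 to $\tilde g$, with identity shares and variance parameter $4\kappa^2v$. The resulting responses are nondecreasing in $g$. Both laws in that proposition depend on $g$ only through $\tilde g$, so the distance bound also holds jointly with $g$. For small $c$, the responses are therefore within total variation $0.02$ of

$$r_\ell^*=bz_\ell+a+2\kappa b+u_\ell,\qquad b=\sqrt{va}\,Z.$$

The argument for part (a) gives $\mathcal W(\mathcal M)\ge\sqrt v/10$. Finally, $\kappa^{-1}L^{-1/4}\asymp h^{1/4}H^{-3/4}$. ∎

### A.4 Proposition 5

In a balanced sequence, $h\asymp1/N$. Choose $v=o(N^{-1/2})$ with $Nv/\max\{1,F_N\}\to\infty$, taking $F_N=1$ for part (a). The distance in Proposition 2 tends to zero, so limiting probabilities may be computed with $r^*$ in place of $r$.

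By Lemma A1, $T[z]$ is bounded away from zero with probability approaching one, and $T[\xi]=O_p(\sqrt h)$. Thus

$$T[r^*]=b\,T[z]+o_p(\sqrt v).$$

Also, Jensen's and Markov's inequalities give $\sum_ns_n^2g_n^2\bar f_n^2=O_p(h)$ for any $f$ with uniformly bounded second moments.

**Part (a).** Use economy (5). Monotonicity and (6) give $\mathbb E\,T[r]\ge0$, so $\mathbb E\,T[x]\ge\sigma^2H$. The preceding bounds imply $\hat\beta=b+o_p(\sqrt v)$ and $\widehat{se}=O_p(\sqrt h)=o_p(\sqrt v)$. The variable $b/\sqrt v=\sqrt aZ$ has a fixed law that is continuous and symmetric. The claim follows.

**Part (b).** Draw two independent copies $r(\cdot)$ and $r'(\cdot)$ of the construction, and set $x=r+r'$ and $y=r$. Effects lie in $[0,1]$. The copies are conditionally independent given $g$, so replacing both costs at most twice the distance in Proposition 2. With independent slopes $b$ and $b'$,

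$$T[x]=(b+b')T[z]+o_p(\sqrt v),\qquad \hat\beta=\frac b{b+b'}+o_p(1).$$

It follows that $\widehat{se}=O_p(\sqrt{h/v})=o_p(1)$ and $1/F=O_p(h/v)$. Hence $\Pr(F>F_N)\to1$.

The law of $b/(b+b')$ does not depend on $v$. It is a mixture of nondegenerate Cauchy laws, so it is continuous with full support. The ratio falls outside $[0,1]$ exactly when $b$ and $b'$ have opposite signs, which has probability one half. ∎
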